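\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1]{\par\smallskip\noindent\emph{#1.}\ }{\hfill$\blacksquare$\par\smallskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A converse Finsler-Lyapunov theorem for bounded switched systems and arbitrary continuous distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forni and Sepulchre showed that a decaying Finsler-Lyapunov function implies incremental exponential stability with respect to some distance. We prove a converse that requires nothing of the distance but continuity. It concerns families of vector fields that are bounded in $C^2$ on compact sets and have bounded solutions under arbitrary switching. Suppose that no compact forward invariant set lies in a submanifold of lower dimension, as is the case under the Lie rank condition. Then exponential convergence in any continuous distance forces the contraction of a locally Lipschitz Finsler norm at the same rate, and of smooth Finsler structures at all smaller rates. Without that condition, the supremal Finsler-Lyapunov rate is the smaller of two numbers: the supremal rate over all continuous distances on the steady-state set, and the rate at which this set attracts solutions.
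\end{abstract}

\section{Introduction}

A Lyapunov theorem replaces a question about solutions by a pointwise inequality, and its converse guarantees that nothing is lost in the exchange. For incremental stability \cite{Angeli}, where solutions are compared with one another, contraction analysis places the inequality on the linearized dynamics \cite{LS}. A general form of this principle is due to Forni and Sepulchre \cite[Theorem 1]{FS}. If a function on the tangent bundle is comparable to a power of a Finsler structure and decays exponentially along the variational system, then the system is incrementally exponentially stable. By \cite[Definition 1]{FS}, this conclusion means that solutions converge exponentially to one another in \emph{some} continuous distance.

The available converse theorems \cite{AJP,WD,KB} start from a stronger premise, namely exponential convergence in a Euclidean or Riemannian distance. Such an estimate can be differentiated at the diagonal, which gives the stability of the linearization at once. An estimate in a merely continuous distance cannot be differentiated, and the difference matters. A suitable change of distance or of coordinates turns asymptotic stability of an equilibrium into exponential stability \cite{Meyers,GSW}. Thus $\dot x=-x^3$ is incrementally exponentially stable in a suitable distance, although its linearization at the origin is zero. One could conclude that general distances certify many more systems than Finsler structures do.

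This paper shows that the advantage disappears once the system is excited in all directions, however weakly. We work under arbitrary switching among the vector fields of the system, which is the property certified by \cite[Theorem 1]{FS}. We assume that these fields are bounded in $C^2$ on compact sets and that solutions are bounded. Our first theorem adds the assumption that no compact forward invariant set is confined to a submanifold of lower dimension. It states that convergence at rate $\lambda$ in any continuous distance is equivalent to contraction at rate $\lambda$ of a locally Lipschitz Finsler norm. Smooth structures then exist for every smaller rate. For these systems, the exponential criterion of Forni and Sepulchre is therefore necessary as well as sufficient, for their own definition of stability.

Our second theorem removes the assumption of non-confinement and identifies the only remaining obstruction. An exponentially decaying Finsler-Lyapunov function exists exactly when the set of steady states attracts solutions exponentially, in the ordinary sense, and the system is incrementally exponentially stable on that set in some continuous distance. The best rate is the minimum of the two corresponding rates. Read as a sufficient condition, this asks for no differential inequality, and for no incremental estimate outside the steady-state set.

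Both results rest on a comparison between distances. When solutions merge uniformly, the steady states fill a domain in a $C^2$ submanifold. Averaging over switching times converts any continuous distance on that domain into differentiable coordinates. It follows that no continuous distance decays faster there than the Riemannian one.

Section \ref{sec:not} fixes the notation and the standing assumptions. Sections \ref{sec:inc} and \ref{sec:fl} give the definitions, and Section \ref{sec:main} states and proves the two theorems. Earlier work is discussed in Section \ref{sec:lit}. Section \ref{sec:ext} treats non-strict decay and shows by examples where the results stop.

\section{Notation and standing assumptions}\label{sec:not}

Let $\M$ be a smooth connected manifold of dimension $n\ge1$, without boundary. We embed it as a closed submanifold of a Euclidean space. The induced Riemannian metric is complete. Its norm, distance and connection are denoted by $|\cdot|$, $\varrho$ and $\nabla$. Two Riemannian distances are Lipschitz equivalent on each compact set, so estimates on compact sets do not depend on this choice.

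A \emph{system} is a nonempty family $\F$ of $C^2$ vector fields on $\M$. For $\dot x=f(t,x)$ it consists of the fields $f(t,\cdot)$, and for $\dot x=f(x,u)$ of the fields $f(\cdot,u)$. The flow of $f\in\F$ is $e^{tf}$. A \emph{schedule} is a finite, possibly empty, list $w=((f_1,t_1),\dots,(f_m,t_m))$ with $f_i\in\F$ and $t_i>0$. Its duration and transition map are
\[
|w|=t_1+\dots+t_m,\qquad \psi_w=e^{t_mf_m}\circ\dots\circ e^{t_1f_1}.
\]
A set $\C$ is called \emph{invariant} if it is nonempty and every $\psi_w$ is defined on $\C$ and maps it into itself. Invariance thus always refers to forward time. We assume throughout:
\begin{itemize}
\item[(A1)] On each compact set, $f$, $\nabla f$ and $\nabla^2f$ are bounded uniformly over $f\in\F$.
\item[(A2)] Each compact set is contained in a compact invariant set.
\end{itemize}
Assumption (A2) is what we mean by bounded solutions. It makes each $\psi_w$ a diffeomorphism of $\M$ onto an open subset, jointly $C^2$ in the state and the durations.

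Distances and pseudo-distances are always continuous for the manifold topology. They are also taken symmetric. This loses nothing, since our estimates pass from an asymmetric $d$ to $d(x,y)+d(y,x)$. The letter $C$ denotes a constant that may change from line to line. It may depend on the compact sets, distances and rates under discussion, but never on the schedule.

\section{Incremental stability and steady states}\label{sec:inc}

\begin{definition}\label{def:ies}
Let $\C$ be invariant and let $d$ be a distance on $\C$. The system is \emph{incrementally exponentially stable} (IES) on $\C$, with rate $\lambda>0$ and for the distance $d$, if there is $K\ge1$ such that
\begin{equation}\label{eq:ies}
d(\psi_w(x),\psi_w(y))\le Ke^{-\lambda|w|}d(x,y)
\end{equation}
for all $x,y\in\C$ and all schedules $w$.
\end{definition}

This is the exponential case of \cite[Definition 1]{FS}, required of all schedules. Remark \ref{rem:switch} explains why a converse must do so.

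For the Riemannian distance we use a separate name. Given $\nu\in\R$, property $(R_\nu)$ holds if for every compact $\Q$ there is $C$ such that
\[
\varrho(\psi_w(x),\psi_w(y))\le Ce^{-\nu|w|}\varrho(x,y)\qquad\text{for all }x,y\in\Q\text{ and all }w .
\]
Minimizing geodesics between points of a compact set remain in a compact set. Hence
\begin{equation}\label{eq:der}
\|D\psi_w(x)\|\le Ce^{-\nu|w|}\ \text{ on each compact set}\quad\Longrightarrow\quad (R_\nu).
\end{equation}

For a compact invariant set $\C$ and a pseudo-distance $d$ on it, put
\[
\Delta_d(\C,T)=\sup_{|w|\ge T}\diam_d\psi_w(\C).
\]
We call $\C$ \emph{shrinking} if $\Delta_\varrho(\C,T)\to0$ as $T\to\infty$. It suffices that $\Delta_d(\C,T)\to0$ for some distance $d$, because $d$ has a positive lower bound on each compact set $\{(x,y)\in\C\times\C:\varrho(x,y)\ge\varepsilon\}$.

A \emph{steady-state set} is a compact invariant set that is minimal under inclusion. One exists by (A2) and Zorn's lemma. Finally, a pseudo-distance $d$ \emph{distinguishes states} if for any $x\ne y$ there is a schedule $w$ with $d(\psi_w(x),\psi_w(y))>0$. Every distance has this property.

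\section{Finsler-Lyapunov functions and their rates}\label{sec:fl}

We follow \cite[Definition 2]{FS}. A Finsler structure $F:T\M\to\R_{\ge0}$ is positive and $C^1$ off the zero section, positively homogeneous of degree one in the tangent vector, and strictly subadditive on linearly independent vectors.

\begin{definition}
A \emph{Finsler-Lyapunov function} is a $C^1$ function $V$ on $T\M$ such that $c_1F^p\le V\le c_2F^p$ for some Finsler structure $F$, some $c_1,c_2>0$ and some $p\ge1$. It is \emph{regular} if $V=F^2$, where $F$ is smooth off the zero section, $F(x,-v)=F(x,v)$, $F(x,v)\ge\frac12|v|$, and the Hessian of $F^2$ in $v$ is positive definite for $v\neq0$.
\end{definition}

The hypothesis of \cite[Theorem 1]{FS}, with contraction region $\M$, reads in coordinates
\begin{equation}\label{eq:fs}
\Lie_fV(x,v):=\frac{\partial V}{\partial x}f(x)+\frac{\partial V}{\partial v}\frac{\partial f}{\partial x}v\le-\alpha(V(x,v))\qquad\text{for all }f\in\F,\ (x,v)\in T\M .
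\end{equation}
That theorem infers incremental stability when $\alpha=0$, incremental asymptotic stability when $\alpha$ is of class $\mathcal K$, and incremental exponential stability when $\alpha$ is linear and positive. We say that $V$ \emph{has rate} $\mu>0$ if \eqref{eq:fs} holds with $\alpha(s)=p\mu s$.

The next lemma records the direct estimate in the form needed below. Its class $\mathcal K$ case is the classical argument that uniform asymptotic stability of a linear system is exponential.

\begin{lemma}\label{lem:direct}
If a Finsler-Lyapunov function has rate $\mu$, then $(R_\mu)$ holds. If a Finsler-Lyapunov function satisfies \eqref{eq:fs} with $\alpha$ of class $\mathcal K$, then $(R_\lambda)$ holds for some $\lambda>0$.
\end{lemma}

\begin{pf}{Proof}
Over a compact invariant set, $F$ is comparable to $|\cdot|$. The first claim follows by integrating \eqref{eq:fs} along each piece of a schedule and applying \eqref{eq:der}.

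For the second, start from a vector with $F=1$. Then $V\le c_2$ at all later times, and $V$ decreases at speed at least $\alpha(2^{-p}c_1)$ while $V\ge2^{-p}c_1$. After time $\tau=c_2/\alpha(2^{-p}c_1)$ we therefore have $F\le\frac12$. The variational system is linear and $F$ is homogeneous, so iteration gives
\[
F(\psi_w(x),D\psi_w(x)v)\le2(c_2/c_1)^{1/p}\,2^{-|w|/\tau}F(x,v).
\]
Apply \eqref{eq:der} again.
\end{pf}

\begin{remark}\label{rem:switch}
For $\dot x=f(t,x)$, condition \eqref{eq:fs} depends only on the set of frozen fields and not on the order in which they occur. It always certifies stability under all schedules, so a converse has to assume as much.

When $K=1$ this assumption is automatic. Let $f$ be jointly continuous, and suppose that a distance satisfies the estimate \eqref{eq:ies} with $K=1$ along $\dot x=f(t,x)$, from every initial time. The $N$th iterate of the transition map from $t_0$ to $t_0+T/N$ is the time-$T$ map of a periodic field that tends to $f(t_0,\cdot)$ locally uniformly as $N\to\infty$. Hence $e^{Tf(t_0,\cdot)}$ satisfies the same estimate, and so does every $\psi_w$.
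\end{remark}

\section{A necessary and sufficient Finsler-Lyapunov theorem}\label{sec:main}

The first theorem uses one more assumption.
\begin{itemize}
\item[(A3)] No compact invariant set is contained in an embedded $C^2$ submanifold of dimension less than $n$.
\end{itemize}
For smooth fields whose Lie algebra has rank $n$ at a point, the set reachable from that point has nonempty interior \cite{Krener}. So (A3) follows from the Lie rank condition on $\M$. If some $f\in\F$ has a globally attractive equilibrium, the rank condition is needed at that point only, since every compact invariant set contains it.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $\lambda>0$. The following are equivalent.
\begin{itemize}
\item[(a)] Some pseudo-distance $d$ on $\M$ distinguishes states and satisfies $\Delta_d(\C,T)=O(e^{-\lambda T})$ for every compact invariant set $\C$.
\item[(b)] The system is IES on $\M$ with rate $\lambda$ for some continuous distance.
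\item[(c)] Property $(R_\lambda)$ holds.
\item[(d)] There is a locally Lipschitz function $F$ on $T\M$, which is a norm on each tangent space, such that $F(x,v)\ge|v|$ and
\begin{equation}\label{eq:exact}
F(\psi_w(x),D\psi_w(x)v)\le e^{-\lambda|w|}F(x,v)\qquad\text{for all }(x,v)\in T\M\text{ and all }w .
\end{equation}
\end{itemize}
When they hold, there is a regular Finsler-Lyapunov function of rate $\mu$ for every $\mu\in(0,\lambda)$. In particular, the system is IES on $\M$ for some continuous distance if and only if it has a Finsler-Lyapunov function of positive rate.
\end{theorem}

The second theorem does without (A3). Fix a steady-state set $\A$ and define three numbers in $[0,\infty]$, with $\sup\emptyset=0$:
\begin{itemize}
\item $\lambda_V$ is the supremum of the rates of Finsler-Lyapunov functions on $\M$;
\item $\lambda_{\rm dist}$ is the supremum of the rates with which the system is IES on $\A$, over all continuous distances on $\A$;
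\item $\lambda_{\rm att}$ is the supremum of the $\lambda>0$ such that, on each compact set, $\varrho(\psi_w(x),\A)\le Ce^{-\lambda|w|}$ for all $w$.
\end{itemize}

\begin{theorem}\label{thm:general}
Assume (A1) and (A2). Then
\begin{equation}\label{eq:formula}
\lambda_V=\min\{\lambda_{\rm dist},\lambda_{\rm att}\},
\end{equation}
and every $\mu\in(0,\lambda_V)$ is the rate of a regular Finsler-Lyapunov function. Moreover, some Finsler-Lyapunov function satisfies \eqref{eq:fs} with $\alpha$ of class $\mathcal K$ if and only if $\lambda_{\rm dist}$ and $\lambda_{\rm att}$ are both positive.
\end{theorem}

A scalar system shows how the two statements differ.

\begin{example}\label{ex:scalar}
Let $q>1$ and consider
\[
\dot x=-x|x|^q+u,\qquad |u|\le\epsilon .
\]
For $u=0$ the linearization at the origin vanishes, so $\lambda_V=0$ whatever the value of $\epsilon$.

Take first $\epsilon=0$. The function $\phi_q(x)=\operatorname{sign}(x)\exp(-|x|^{-q})$, with $\phi_q(0)=0$, satisfies $\frac{d}{dt}\phi_q=-q\phi_q$ along solutions. The system is thus IES on $\R$ for the distance $|\phi_q(x)-\phi_q(y)|$. Here $\A=\{0\}$, assumption (A3) fails, and \eqref{eq:formula} holds because $\lambda_{\rm att}=0$.

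Take now any $\epsilon>0$. The difference $e$ of two solutions obeys $\frac{d}{dt}|e|\le-2^{-q}|e|^{q+1}$, so all solutions still merge, with $|e|=O(t^{-1/q})$. But (A3) now holds. By Theorem \ref{thm:main}, no continuous distance on $\R$ makes this convergence exponential.
\end{example}

The proofs use three propositions. The first passes from an arbitrary distance to the Riemannian one, the second from diameters to differentials, and the third from a Lipschitz norm to a smooth one.

\subsection{From an arbitrary distance to the Riemannian distance}

\begin{proposition}\label{prop:compare}
Let $\C$ be a shrinking compact invariant set. It contains exactly one steady-state set $\A$. There is an embedded $C^2$ submanifold $\N\supset\A$ in which $\A$ is the closure of its interior. For every distance $d$ on $\A$ there are $C$ and $T_0$ such that
\begin{equation}\label{eq:compare}
\varrho(x,y)\le C\sup_{|w|\le T_0}d(\psi_w(x),\psi_w(y))\qquad\text{for all }x,y\in\A .
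\end{equation}
Consequently $\Delta_\varrho(\A,T)\le C\Delta_d(\A,T)$ for all $T\ge0$. If $\dim\N=n$ and $d$ is a distance on $\C$, both inequalities hold with $\C$ in place of $\A$.
\end{proposition}

\begin{pf}{Proof}
There are four steps.

\emph{(i) The steady-state set.}
Fix $f_0\in\F$. The compact sets $e^{tf_0}(\C)$ decrease with $t$ and their diameters tend to zero. Their intersection is a single point $x_*$, which is an equilibrium of $f_0$. Let $\mathcal R$ be the set of all points $\psi_w(x_*)$ and let $\A$ be its closure. This is a compact invariant set. Every compact invariant subset of $\C$ contains $x_*$, and hence $\A$. So $\A$ is the only steady-state set in $\C$.

If an open set $O\subset\M$ meets $\A$, it contains some $\psi_w(x_*)$. It then contains $\psi_w(e^{Tf_0}(\C))$ for large $T$. Thus
\begin{equation}\label{eq:steer}
\text{for each open }O\text{ meeting }\A\text{, some schedule maps all of }\C\text{ into }O .
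\end{equation}

\emph{(ii) The submanifold.}
Consider the endpoint maps
\[
(t_1,\dots,t_m)\mapsto e^{t_mf_m}\circ\dots\circ e^{t_1f_1}(x_*),\qquad t_i>0,
\]
for all finite sequences in $\F$. Let $k$ be the largest rank attained by their differentials. If $k=0$, then $\A=\{x_*\}$ and the proposition holds with $\N=\A$. Suppose that $k\ge1$.

At a point where the rank is $k$, select $k$ durations with independent partial derivatives and freeze the others. Letting the initial state vary as well gives a $C^2$ map $\Psi(\theta,y)$ on $\Theta\times\M$, with $\Theta\subset(0,\infty)^k$ open and bounded. Each $\Psi(\theta,\cdot)$ is a transition map, and $\partial_\theta\Psi$ has rank $k$ at some point $(\theta_*,x_*)$.

If $k=n$, put $\N=\M$. Otherwise choose coordinates $(\xi,\zeta)\in\R^k\times\R^{n-k}$ centered at $\Psi(\theta_*,x_*)$ such that $\partial_\theta(\xi\circ\Psi)$ is invertible at $(\theta_*,x_*)$. The implicit function theorem provides a neighborhood $U$ of $x_*$ and a $C^2$ map $\hat\theta:U\to\Theta$ with $\hat\theta(x_*)=\theta_*$ and $\xi(\Psi(\hat\theta(y),y))=0$. We take $U$ so small that invertibility persists at all points $(\hat\theta(y),y)$. Define
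\[
Z(y)=\zeta(\Psi(\hat\theta(y),y)),\qquad y\in U .
\]
With the derivatives of $\Psi$ evaluated at $(\hat\theta(y),y)$, we have
\begin{equation}\label{eq:kernel}
DZ(y)v=0\quad\Longleftrightarrow\quad\partial_y\Psi\,v\in\operatorname{im}\partial_\theta\Psi .
\end{equation}
Indeed, the vector $v'=\partial_\theta\Psi\,D\hat\theta(y)v+\partial_y\Psi\,v$ satisfies $D\xi\,v'=0$ and $D\zeta\,v'=DZ(y)v$. The left side of \eqref{eq:kernel} therefore says that $v'=0$. The right side says that $v'\in\operatorname{im}\partial_\theta\Psi$. These are equivalent because $D\xi$ is injective on that image.

Since $\partial_y\Psi$ is invertible, \eqref{eq:kernel} shows that $\ker DZ(y)$ has dimension $k$. So $Z$ is a submersion.

Choose $T>0$ such that $g=e^{Tf_0}$ maps $\C$ into $U$. For $x\in\mathcal R$ and $f\in\F$, let $c(s)=g(e^{sf}(x))$, a curve in $U$. For $s>0$, the map $(s,\theta)\mapsto\Psi(\theta,c(s))$ is an endpoint map with some durations frozen, so its rank is at most $k$. At $\theta=\hat\theta(c(s))$ the derivatives in $\theta$ already have rank $k$. The derivative in $s$ must lie in their span, and \eqref{eq:kernel} gives $\frac{d}{ds}Z(c(s))=0$.

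It follows that $Z\circ g$ is constant along every switched solution from $x_*$. As $Z(g(x_*))=0$, it vanishes on $\mathcal R$, and by continuity on $\A$. Hence $\A$ lies in the embedded $k$-dimensional $C^2$ submanifold $\N=(Z\circ g)^{-1}(0)$.

In both cases, let $\A^\circ$ be the interior of $\A$ in $\N$. It is nonempty, because $\Psi(\cdot,x_*)$ takes values in $\A$ and has rank $k$ at $\theta_*$. Each $\psi_w$ restricts to an immersion of $\A^\circ$ into $\N$ with values in $\A$. This immersion is an open map, so $\A^\circ$ is invariant. Its closure equals $\A$ by minimality.

\emph{(iii) Coordinates built from the distance.}
Since $x_*$ lies in the closure of $\A^\circ$, there is $y_0\in\A^\circ$ at which $\partial_\theta\Psi(\theta_*,y_0)$ has rank $k$. Consider the map $(\theta,y)\mapsto(\Psi(\theta,y),y)$ from $\Theta\times\A^\circ$ to $\N\times\N$. It is a $C^2$ diffeomorphism from a neighborhood $\Theta_1\times U_1$ of $(\theta_*,y_0)$ onto an open set. Write its inverse as $(z,y)\mapsto(\vartheta(z,y),y)$. We may suppose that all the points $z$ involved belong to one chart of $\N$.

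For $z_0\in\A$ and a smooth probability density $\chi$ with compact support in $\Theta_1$, define on $U_1$
\begin{equation}\label{eq:h}
h(y)=\int d(z_0,\Psi(\theta,y))\,\chi(\theta)\,d\theta
=\int d(z_0,z)\,\chi(\vartheta(z,y))\,|\det\partial_z\vartheta(z,y)|\,dz .
\end{equation}
In the last integral, $y$ appears only in the kernel that multiplies $d(z_0,z)$. Extended by zero, this kernel is $C^1$, and its support is compact when $y$ ranges over a compact subset of $U_1$. So $h$ is $C^1$. The first expression and the triangle inequality give
\begin{equation}\label{eq:hlip}
|h(x)-h(y)|\le\sup_{\theta\in\Theta}d(\Psi(\theta,x),\Psi(\theta,y)).
\end{equation}

The functions \eqref{eq:h} separate the points of $U_1$. Given $x\ne y$, take $z_0=\Psi(\theta_*,x)$ and concentrate $\chi$ at $\theta_*$. Then $h(x)$ tends to $0$, while $h(y)$ tends to $d(z_0,\Psi(\theta_*,y))>0$.

Let $r$ be the largest number of these functions whose differentials are independent at some point of $U_1$. Let $H=(h_1,\dots,h_r)$ achieve it at $y_1$. Near $y_1$, the map $H$ is a submersion, and the differential of every function \eqref{eq:h} is a combination of $Dh_1,\dots,Dh_r$. If $r<k$, the level set of $H$ through $y_1$ would contain a nonconstant $C^1$ curve along which all these functions are constant. This contradicts separation.

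Hence $r=k$, and $H$ is a $C^1$ chart of $\N$ near $y_1$. On a smaller open neighborhood $U_2\subset U_1$ of $y_1$ we obtain
\begin{equation}\label{eq:chart}
\varrho(x,y)\le C|H(x)-H(y)|\qquad\text{for all }x,y\in U_2 .
\end{equation}

\emph{(iv) The global inequality.}
Write $U_2=O\cap\N$ with $O$ open in $\M$. By \eqref{eq:steer}, some schedule $w_0$ maps $\C$ into $O$. It maps $\A$ into $U_2$, and it maps $\C$ into $U_2$ when $k=n$. Since $\psi_{w_0}$ is an injective local diffeomorphism and $\C$ is compact,
\[
\varrho(x,y)\le C\varrho(\psi_{w_0}(x),\psi_{w_0}(y))\qquad\text{for all }x,y\in\C .
\]
Together with \eqref{eq:chart} and \eqref{eq:hlip}, this proves \eqref{eq:compare} on $\A$, and on $\C$ when $k=n$. The durations involved are bounded because $\Theta$ is bounded. The inequality between $\Delta_\varrho$ and $\Delta_d$ follows by applying \eqref{eq:compare} to pairs $\psi_w(x),\psi_w(y)$.
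\end{pf}

\subsection{From diameters to differentials}

The hypothesis of the next proposition gives no bound proportional to the initial distance, so it cannot be differentiated. We interpolate instead.

\begin{proposition}\label{prop:diam}
Let $\lambda>0$ and suppose that $\Delta_\varrho(\C,T)=O(e^{-\lambda T})$ for every compact invariant set $\C$. Then statements (c) and (d) of Theorem \ref{thm:main} hold. Assumption (A3) is not needed.
\end{proposition}

\begin{pf}{Proof}
\emph{(i) An interpolation inequality.}
This step uses only that all compact invariant sets are shrinking. Take compact invariant sets $\mathcal S\subset\Q\subset\Q'$, each of the last two containing the closed $1$-neighborhood of the previous one. By (A2), $\Q$ can be chosen to contain any given compact set. Let $L$ bound $\|\nabla f\|$ on $\Q'$ for all $f\in\F$, and put
\[
a(T)=\sup\{\|D\psi_w(x)\|:x\in\Q,\ |w|=T\},\qquad
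b(T)=a(T)^2+\int_0^Ta(T-t)\,a(t)^2\,dt .
\]
The function $a$ is submultiplicative, $a(0)=1$, and $e^{-Lt}a(T)\le a(T+t)\le e^{Lt}a(T)$ for $t\ge0$.

The set $\psi_w(\Q')$ meets $\mathcal S$, and its diameter is at most $1$ once $|w|\ge T_1$, for some $T_1$. It then lies in $\Q$. Splitting a schedule at time $T_1$, and using the last bounds on $a$, we find
\begin{equation}\label{eq:bigger}
\|D\psi_w(x)\|\le e^{2LT_1}a(|w|)\qquad\text{for all }x\in\Q'\text{ and all }w .
\end{equation}

Let $\gamma:[0,1]\to\Q'$ be a unit speed geodesic with $\gamma(0)\in\Q$. Fix a schedule of duration $T$ and let $c(t,s)$ be the state at time $t$ of the solution from $\gamma(s)$. Put $J=\partial_sc$ and $W=\nabla_sJ$. On a piece of the schedule with field $f$,
\[
\nabla_tJ=\nabla_Jf,\qquad
\nabla_tW=\nabla_Wf+\nabla^2f(J,J)+\mathrm{Rm}(f,J)J,
\]
where $\mathrm{Rm}$ is the curvature tensor. The mixed derivatives used here exist because $c$ and $\partial_tc=f(c)$ are $C^2$ on each piece. Both $J$ and $W$ are continuous at switching times, and $W=0$ at $t=0$.

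Thus $W$ solves the variational equation with a forcing term of norm at most $C|J|^2$, by (A1). Variation of constants and \eqref{eq:bigger} bound $|W(T,s)|$ by $C\int_0^Ta(T-t)a(t)^2dt$. The second derivative of $c(T,\cdot)$ in the ambient Euclidean space differs from $W$ by the second fundamental form evaluated at $(J,J)$. Therefore
\begin{equation}\label{eq:second}
|\partial_s^2c(T,s)|\le Cb(T).
\end{equation}
Taylor's formula gives $s|J(T,0)|\le\Delta_\varrho(\Q',T)+Cs^2b(T)$. Taking the supremum over geodesics and schedules, we obtain a constant $C_1$ such that
\begin{equation}\label{eq:interp}
a(T)\le C_1\Big(\frac{\Delta_\varrho(\Q',T)}{s}+s\,b(T)\Big)\qquad\text{for all }T\ge0,\ 0<s\le1 .
\end{equation}

\emph{(ii) The exponent.}
By submultiplicativity, $\beta=\lim_{T\to\infty}T^{-1}\ln a(T)$ exists in $[-L,L]$. The exponential growth rate of $b$ is at most $\beta'=\max\{\beta,2\beta\}$. Suppose that $\beta>-\lambda$. Then $s=e^{-(\beta'+\lambda)T/2}$ is allowed in \eqref{eq:interp}, and it yields $\beta\le(\beta'-\lambda)/2$. For $\beta\ge0$ this says $\lambda\le0$, and for $\beta<0$ it says $\beta\le-\lambda$. Both are contradictions, so $\beta\le-\lambda$.

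\emph{(iii) The exact rate.}
By the previous step, $a(t)^2\le Ce^{-3\lambda t/2}$. Let $m(T)=\sup_{t\le T}e^{\lambda t}a(t)$, which is finite and at least $1$. For $t\le T$,
\[
e^{\lambda t}b(t)\le C+m(T)\int_0^\infty e^{\lambda\tau}a(\tau)^2\,d\tau\le C_2\,m(T),
\]
with $C_2$ independent of $T$. Now \eqref{eq:interp} gives $m(T)\le C/s+C_1C_2\,s\,m(T)$. Fixing $s$ with $C_1C_2s\le\frac12$ shows that $m$ is bounded. Hence $a(T)$ and $b(T)$ are both $O(e^{-\lambda T})$. Statement (c) follows from \eqref{eq:der}.

\emph{(iv) The norm.}
Define
\begin{equation}\label{eq:sup}
F(x,v)=\sup_w e^{\lambda|w|}\,|D\psi_w(x)v| .
\end{equation}
By step (iii), this is a finite seminorm on each tangent space. The empty schedule gives $F(x,v)\ge|v|$, and concatenation of schedules gives \eqref{eq:exact}.

Regard $e^{\lambda|w|}\psi_w$ as a map into the ambient Euclidean space. By step (iii) and \eqref{eq:second}, its differential and its Hessian are bounded on $\Q$ uniformly in $w$. The functions under the supremum in \eqref{eq:sup} are therefore locally Lipschitz with common constants. So $F$ is locally Lipschitz.
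\end{pf}

\subsection{From a Lipschitz norm to a regular function}

\begin{proposition}\label{prop:smooth}
If statement (d) of Theorem \ref{thm:main} holds and $0<\mu<\lambda$, there is a regular Finsler-Lyapunov function of rate $\mu$. Assumption (A3) is not needed.
\end{proposition}

\begin{pf}{Proof}
By Rademacher's theorem, $F$ is differentiable almost everywhere. At each point of differentiability, \eqref{eq:exact} gives $\Lie_fF\le-\lambda F$ for all $f\in\F$.

Let $(\varphi_i)$ be a locally finite smooth partition of unity, each $\varphi_i$ having compact support in a chart. In the $i$th chart, with Euclidean norm $\|\cdot\|$, put
\[
F_i(x,v)=\varepsilon\|v\|+\int F(x+z,(I+B)v)\,\eta_\varepsilon(z,B)\,dz\,dB .
\]
Here $\eta_\varepsilon$ is a smooth probability density supported in the $\varepsilon$-ball of $\R^n\times\R^{n\times n}$. For small $\varepsilon$, this is a norm in $v$, defined for $x$ near $\operatorname{supp}\varphi_i$.

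The function $F_i$ is smooth where $v\ne0$. Near $v_0\ne0$, write $v=S(v)v_0$ with $S(v)$ an invertible matrix depending smoothly on $v$. The substitutions $z'=x+z$ and $B'=(I+B)S(v)$ then remove $(x,v)$ from the argument of $F$.

For $v\ne0$, the affine map $(z,B)\mapsto(x',v')=(x+z,(I+B)v)$ is onto. So $F$ is differentiable at $(x',v')$ for almost every $(z,B)$, and dominated convergence lets us apply $\Lie_f$ under the integral. The resulting integrand is $\eta_\varepsilon$ times
\[
\frac{\partial F}{\partial x}(x',v')f(x)+\frac{\partial F}{\partial v}(x',v')(I+B)\frac{\partial f}{\partial x}(x)v .
\]
By (A1), this differs from $\Lie_fF(x',v')$ by $O(\varepsilon)$, uniformly for $f\in\F$, $x\in\operatorname{supp}\varphi_i$ and $\|v\|=1$. Given $\delta_i>0$, homogeneity thus allows a choice of $\varepsilon$ for which
\[
|F_i-F|\le\delta_iF,\qquad\Lie_fF_i\le(-\lambda+\delta_i)F\qquad\text{over }\operatorname{supp}\varphi_i,\text{ for }v\ne0 .
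\]

Let $M_i$ bound $|D\varphi_i\,f|$ for all $f\in\F$. Pick $\delta\in(0,\frac12]$ with $\lambda-\delta\ge\mu(1+\delta)$, and pick the $\delta_i$ with $\sum_i\delta_i(1+M_i)\le\delta$. The function $G=\sum_i\varphi_iF_i$ satisfies $|G-F|\le\delta F$. Since $\sum_iD\varphi_i=0$,
\[
\Lie_fG=\sum_i\varphi_i\Lie_fF_i+\sum_i(D\varphi_i\,f)(F_i-F)\le-(\lambda-\delta)F\le-\mu G .
\]
Because of the Euclidean terms, the Hessian of $G$ in $v$ is positive semidefinite with kernel exactly $\R v$. The Hessian of $G^2$ is then positive definite. By homogeneity, $V=G^2$ is $C^1$ across the zero section. It is regular and satisfies $\Lie_fV\le-2\mu V$.
\end{pf}

\subsection{Proofs of the theorems}

\begin{pf}{Proof of Theorem \ref{thm:main}}
If (d) holds, the length distance of $F$ is continuous, is at least $\varrho$, and satisfies \eqref{eq:ies} with $K=1$. So (d) implies (b). Each of (b) and (c) implies (a), since a distance is bounded on a compact set.

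Assume (a) and let $\C$ be a compact invariant set. The open sets $\{(x,y):d(\psi_w(x),\psi_w(y))>0\}$ cover the complement of the diagonal in $\C\times\C$. Countably many of them suffice, say those given by $w_1,w_2,\dots$. The uniformly convergent series
\[
d'(x,y)=\sum_{j\ge1}2^{-j}d(\psi_{w_j}(x),\psi_{w_j}(y))
\]
defines a distance on $\C$ with $\Delta_{d'}(\C,T)\le\Delta_d(\C,T)$. In particular $\C$ is shrinking. By (A3), the submanifold $\N$ of Proposition \ref{prop:compare} has dimension $n$. That proposition gives
\[
\Delta_\varrho(\C,T)\le C\Delta_{d'}(\C,T)=O(e^{-\lambda T}).
\]
Proposition \ref{prop:diam} now yields (c) and (d), which proves the equivalences.

Regular functions are provided by Proposition \ref{prop:smooth}. The last assertion follows from this and Lemma \ref{lem:direct}.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:general}}
If $(R_\lambda)$ holds with $\lambda>0$, then the system is IES on $\A$ for $\varrho$, so $\lambda_{\rm dist}\ge\lambda$. Comparing any solution with one that starts in $\A$ gives $\lambda_{\rm att}\ge\lambda$. By Lemma \ref{lem:direct}, $\lambda_V\le\min\{\lambda_{\rm dist},\lambda_{\rm att}\}$, and this minimum is positive whenever \eqref{eq:fs} holds with $\alpha$ of class $\mathcal K$.

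Conversely, let $0<\lambda<\min\{\lambda_{\rm dist},\lambda_{\rm att}\}$. The set $\A$ is then shrinking, and Proposition \ref{prop:compare} with $\C=\A$ gives
\begin{equation}\label{eq:onA}
\diam_\varrho\psi_w(\A)\le Ce^{-\lambda|w|}.
\end{equation}
Take a compact invariant neighborhood of $\A$, and let $L$ bound $\|\nabla f\|$ on it for all $f\in\F$. Every compact set enters this neighborhood in a time that is bounded uniformly over schedules. By \eqref{eq:der}, property $(R_{-L})$ holds. We improve this rate by iteration.

Suppose that $(R_\nu)$ holds for some $\nu<\lambda$, and let $\C\supset\A$ be compact and invariant. Split a schedule $w$ of duration $T$ into consecutive parts of durations
\[
T_1=\frac{\lambda-\nu}{2\lambda-\nu}\,T,\qquad T_2=\frac{\lambda}{2\lambda-\nu}\,T .
\]
The first part brings each point of $\C$ within $Ce^{-\lambda T_1}$ of a point of $\A$. The second multiplies this error by at most $Ce^{-\nu T_2}$, and shrinks $\A$ according to \eqref{eq:onA}. Therefore
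\[
\diam_\varrho\psi_w(\C)\le Ce^{-\lambda T_1-\nu T_2}+Ce^{-\lambda T_2}\le Ce^{-\nu'T},
\qquad \nu'=\frac{\lambda^2}{2\lambda-\nu}\in(0,\lambda).
\]
By Proposition \ref{prop:diam}, both $(R_{\nu'})$ and statement (d) with rate $\nu'$ hold. Since
\[
\frac1{\lambda-\nu'}=\frac1{\lambda-\nu}+\frac1\lambda,
\]
the rates obtained by iterating from $\nu=-L$ increase to $\lambda$. Proposition \ref{prop:smooth} provides a regular function of each rate in $(0,\lambda)$. This proves \eqref{eq:formula} and the remaining assertions, because a positive linear $\alpha$ is of class $\mathcal K$.
\end{pf}

\begin{remark}
Statement (a) applies to $d(x,y)=|h(x)-h(y)|$ for any continuous output map $h$ whose responses distinguish initial states. Under (A1)--(A3), if such an output forgets the initial state at rate $\lambda$, uniformly over compact sets and schedules, then the state dynamics contracts a Finsler norm at rate $\lambda$. This is a nonlinear counterpart of the internal stability of a minimal realization of a stable transfer function.
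\end{remark}

\section{Relation to earlier work}\label{sec:lit}

\subsection{Converse theorems for contraction}

Andrieu, Jayawardhana and Praly \cite[Proposition 4]{AJP} consider an autonomous field on $\R^n$ with bounded derivatives of orders one to three. They prove that incremental exponential stability in the Euclidean distance is equivalent to the contraction of a uniformly bounded Riemannian metric. Wu and Duan \cite[Theorem 3]{WD} treat globally Lipschitz time-varying fields on a complete Riemannian manifold. From stability in the Riemannian distance they construct a Finsler-Lyapunov function that may depend on time. Related equivalences between incremental and differential stability are given in \cite{KB}. These are the closest results that we know.

Their starting point corresponds to statement (c) of Theorem \ref{thm:main}, and the passage from (c) to some differential certificate is of a familiar kind. To our knowledge, the implications from (a) and (b) to (c) and (d), the formula \eqref{eq:formula} and the inequality \eqref{eq:compare} are new. Our theorems do not contain the cited ones. We assume bounded solutions and stability under switching, which \cite{WD} does not, and we give no upper bound on $F$ that is uniform over a noncompact manifold.

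For the asymptotic case, \cite[Theorem 4]{WD} requires the $\mathcal{KL}$ estimate to be differentiable at zero distance, uniformly in time, and \cite[Remark 6]{WD} points out that this is restrictive. Under (A1) and (A2), Theorem \ref{thm:general} says exactly which systems satisfy the class $\mathcal K$ hypothesis of \cite{FS}. Proposition \ref{prop:diam} shows that the dependence on the initial distance is irrelevant when the decay in time is exponential.

\subsection{Changes of distance}

The remetrization of a single map goes back to converses of Banach's theorem such as \cite{Meyers}. Gr\"une, Sontag and Wirth \cite{GSW} make an asymptotically stable equilibrium exponentially stable by a homeomorphism. Example \ref{ex:scalar} shows that the analogous statement for incremental stability of systems with inputs is false, even on the line.

Zamani and Majumdar \cite{ZM} allow general distances in the definition of incremental asymptotic stability. As in \cite{Angeli}, their certificates are functions of pairs of states. For finite families of maps, topological contractivity yields a distance that decreases strictly \cite{BKNNS}, but not always one that decreases by a uniform factor \cite{Kameyama}. In our setting the durations vary continuously, and this is what makes the existence of such a distance a property of the linearization.

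\subsection{Origin of the techniques}

The steady-state set is the continuous-time analogue of Hutchinson's attractor \cite{Hutchinson}. The use of an endpoint map of maximal rank comes from Krener \cite{Krener}. The average \eqref{eq:h} adapts G{\aa}rding's smoothing over a Lie group \cite{Garding} to switching times. Inequality \eqref{eq:interp} is Landau's interpolation between a function and its second derivative. The second variational equation is also used in \cite{AJP}, to prove regularity of a metric.

The supremum \eqref{eq:sup} is the construction of Rota and Strang \cite{RS}. Norms that attain an optimal rate are studied for general cocycles by Bochi and Garibaldi \cite{BG}, under bunching and irreducibility hypotheses. Proposition \ref{prop:smooth} follows the smoothing scheme of converse Lyapunov theory \cite{LSW}, with a mollifier that preserves norms.

\section{Non-strict decay and limits of the theorems}\label{sec:ext}

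\subsection{A threshold for the non-strict inequality}

With $\alpha=0$, \cite[Theorem 1]{FS} gives incremental stability only. Under (A1)--(A3), a modest decay in any distance upgrades this to exponential contraction.

\begin{corollary}\label{cor:gap}
Assume (A1)--(A3), and let a Finsler-Lyapunov function satisfy \eqref{eq:fs} with $\alpha=0$. Suppose that some distance $d$ on $\M$ satisfies
\[
\liminf_{T\to\infty}\,T\,\Delta_d(\C,T)=0
\]
for every compact invariant set $\C$. Then there is a regular Finsler-Lyapunov function of positive rate.
\end{corollary}

\begin{pf}{Proof}
The function $\Delta_d(\C,\cdot)$ is nonincreasing, so every compact invariant set is shrinking. By Proposition \ref{prop:compare} and (A3), the hypothesis also holds for $\varrho$.

Use the notation of step (i) in the proof of Proposition \ref{prop:diam}. Since $V$ does not increase, $a$ is bounded, and $b(T)\le CT$ for $T\ge1$. Taking $s=\varepsilon/T$ in \eqref{eq:interp} gives
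\[
a(T)\le C\big(\varepsilon^{-1}T\Delta_\varrho(\Q',T)+\varepsilon\big).
\]
Choosing first $\varepsilon$ and then $T$, we get $a(T)<1$. By submultiplicativity, $a$ decays at some rate $\lambda>0$. Every compact set enters $\Q$ in bounded time, so $(R_\lambda)$ follows from \eqref{eq:der}. Theorem \ref{thm:main} concludes.
\end{pf}

The factor $T$ cannot be replaced by $T^\kappa$ with $\kappa<1$. Example \ref{ex:scalar} with $\epsilon>0$, $V=v^2$ and $q$ close to $1$ would contradict such a statement.

\subsection{Counterexamples}

The first three examples concern the conclusion and the hypotheses of Theorem \ref{thm:main}. In all four, the input $u$ ranges over $[-1,1]^2$.

\begin{example}[No differentiable norm at the exact rate]
Consider
\[
\dot x_1=-x_1\pm x_2+u_1,\qquad\dot x_2=-2x_2+u_2,
\]
where the sign may switch. Assumptions (A1)--(A3) hold, and the $\ell^1$ distance decays at rate $1$. Let $F$ satisfy (d) with $\lambda=1$. At the origin, with $u=0$ and a fixed sign, $e^{|w|}D\psi_w(0)v$ tends to $(v_1\pm v_2,0)$. Hence
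\[
F(0,(1,s))\ge(1+|s|)\,F(0,(1,0)),
\]
with equality at $s=0$. So $F$ is not differentiable at a nonzero vector, and ``locally Lipschitz'' in (d) cannot be replaced by ``$C^1$ off the zero section''.
\end{example}

\begin{example}[No converse at rate zero]
The system
\[
\dot x_1=-x_1^3+u_1,\qquad\dot x_2=-x_2^3+x_1+u_2
\]
satisfies (A1)--(A3). For the difference $e$ of two solutions, the right derivatives of $|e_1|$ and $|e_2|$ are at most $-\frac14|e_1|^3$ and $-\frac14|e_2|^3+|e_1|$. The system is therefore incrementally asymptotically stable in the Euclidean distance. Its linearization at the origin with $u=0$ is a nonzero nilpotent matrix, which has unbounded solutions. No Finsler-Lyapunov function satisfies \eqref{eq:fs}, even with $\alpha=0$.
\end{example}

\begin{example}[Assumption (A1) cannot be dropped]
Consider the family, indexed by $u$ and by the integers $j\ge1$,
\[
\dot x_1=-2x_1+u_1,\qquad\dot x_2=-2x_2+\frac{\sin(j^2x_1)}{2j}+u_2 .
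\]
It satisfies (A2) and (A3). Between two solutions with difference $e$, the coupling terms differ by at most $\min\{1/j,\,j|e_1|/2\}\le|e_1|^{1/2}$. It follows that the distance $2|e_1|^{1/2}+|e_2|$ decays at rate $\frac12$, so (b) holds. For $u=0$, the differentials of the time-one maps at the origin are unbounded in $j$, so (c) fails.
\end{example}

When (A3) fails, one might hope to remove $\lambda_{\rm att}$ from \eqref{eq:formula} by admitting degenerate structures. This works in Example \ref{ex:scalar} with $\epsilon=0$, where $|\phi_q'(x)v|$ decays exponentially and integrates to a distance. It does not work in general.

\begin{example}[Degenerate structures do not suffice]
On $\R^3$, consider the system
\[
\dot x=-x+u_1+u_2z,\qquad\dot y=-(1+z^2)y+u_2z^2,\qquad\dot z=-z^3,
\]
which satisfies (A1) and (A2). We first show that it is IES for some distance.

After one unit of time $z^2\le\frac12$, and we restart the clock there. Let $\bar x$ and $\eta$ solve $\dot{\bar x}=-\bar x+u_1$ and $\dot\eta=-\eta+u_2z$ from zero. Note that $\bar x$ does not depend on the initial state. Since $|z(s)|\le e^{(t-s)/2}|z(t)|$ for $s\le t$, we have $|\eta|\le2|z|$. The quantity $r=y-z\eta$ satisfies $\dot r=-(1+z^2)r$. So $r$ and $x-\bar x-\eta$ are $O(e^{-t})$, uniformly over schedules and compact sets of initial states.

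Let $\sigma(y,z)$ be the point of $[-2|z|,2|z|]$ nearest to $y/z$, with $\sigma(y,0)=0$. This function is continuous. If $z=0$ then $\sigma=\eta=0$, and otherwise
\[
|\sigma-\eta|\le\min\{4|z|,\,|r|/|z|\}\le2|r|^{1/2}.
\]
Hence $x-\sigma=\bar x+O(e^{-t/2})$. Also $z^2\le1/(2t)$ and $y=O(1/t)$. With $\phi_2$ as in Example \ref{ex:scalar}, the continuous injective map $H=(x-\sigma,\phi_2(y),\phi_2(z))$ therefore equals $(\bar x,0,0)+O(e^{-t/2})$ along solutions. For states $P$ and $P'$, put
\[
d(P,P')=\sup_we^{|w|/4}\,|H(\psi_w(P))-H(\psi_w(P'))| .
\]
On compact sets, long schedules contribute uniformly little, and schedules of bounded duration give an equicontinuous family. So $d$ is a continuous distance. It satisfies \eqref{eq:ies} on $\R^3$ with $K=1$ and $\lambda=\frac14$.

Now let $F$ be finite, nonnegative, positively homogeneous and subadditive on each tangent space, and suppose that it satisfies \eqref{eq:exact} with some $\lambda>0$. For $|x|\le1$, the point $(x,0,0)$ is an equilibrium under the inputs $u=(x,\pm1)$. The corresponding variational flow fixes the vector $(\pm1,0,1)$ and its opposite, so $F$ vanishes on these four vectors. By subadditivity it vanishes on $(\pm1,0,0)$. The segment $[-1,1]\times\{(0,0)\}$ has zero length, and $F$ does not induce a distance.
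\end{example}

\section{Conclusions}

We have considered switched systems that are bounded in $C^2$ on compact sets and have bounded solutions. For them, the exponential criterion of Forni and Sepulchre differs from its conclusion by a single non-incremental property, the exponential attractivity of the steady-state set. When no compact invariant set is confined to a submanifold of lower dimension, the difference vanishes. Every rate achieved by a continuous distance is then achieved by a Lipschitz Finsler norm, and is approached by regular Finsler-Lyapunov functions. For these systems, a search for an exponentially contracted distance can be restricted to Finsler structures, and a neutral linearization rules out all continuous distances at once.

Two questions remain open here. We have no differential characterization of incremental asymptotic stability when the convergence is slower than exponential. Nor do we characterize the systems that are IES on $\M$ for some distance when (A3) fails and $\lambda_{\rm att}=0$. The last example shows that such a characterization must go beyond finite seminorms on the tangent spaces.

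\end{document}
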